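# The Cost of Not Knowing the Noise Law in Stochastic Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of evaluations needed to find an $\varepsilon$-stationary point of a nonconvex function of $n$ variables, with $L$-Lipschitz gradient and initial gap at most $D$, under independent and identically distributed additive noise of unknown law. We give a trust region method that uses $L$ and $D$ but nothing about the noise. For every law, we bound its cost in terms of a smoothed Fisher information measured in a window of length $\sqrt n\,D$.

For small $\varepsilon$ and dimensions above a polylogarithmic threshold, we prove a lower bound for every law that holds even when the law is known. The bounds agree up to a constant whenever the window holds a fixed share of the information in an evaluation. In this regime the same method attains the optimal orders $n^2\varepsilon^{-6}$, $n^{3/2}\varepsilon^{-4}$, and $n^{5/4}\varepsilon^{-3}$ for Gaussian, uniform, and $\chi^2_1$ noise. No method that is ignorant of the law can achieve our guarantee with a window of larger order. We also exhibit laws for which a model built only from fresh evaluations costs a factor of order at least $\sqrt{LD}/\varepsilon$ more than one built with the help of earlier evaluations.

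## 1 Introduction

Let $\mathcal F$ be the class of functions $f:\mathbb R^n\to[0,\infty)$ with $L$-Lipschitz gradient and $f(0)\le D$. We seek a point with $\|\nabla f(x)\|\le\varepsilon$, given access only to values

$$\bar f(x)=f(x)+\xi. \tag{1}$$

Each evaluation draws $\xi$ independently from a law $P$ that does not depend on $x$. An algorithm *solves the problem with $N$ evaluations* if, for each $f\in\mathcal F$, with probability at least $2/3$ it returns such a point after at most $N$ evaluations. Throughout,

$$K=\frac{LD}{\varepsilon^2}\ge 1,\qquad T=nK,\qquad \delta=\frac{\varepsilon^2}{L\sqrt n}.$$

Thus $T$ is the order of the cost of finite-difference gradient descent without noise, and $T\delta=\sqrt n\,D$.

Larson and Billups [15] proved convergence in probability of a trust region method for (1) when $P$ has mean zero and finite variance. Related and later work established almost sure convergence [8], iteration bounds [5], and evaluation bounds of order $\varepsilon^{-6}$ up to logarithms [13]. Randomized differences give $O(n^2\varepsilon^{-6})$ [1].

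These evaluation bounds depend on the size of the noise but not on its shape. Yet shape matters: $R$ observations locate a uniform law to within $O(1/R)$, whereas their average has error of order $R^{-1/2}$ [14]. The obstacle is that a user seldom knows $P$. In location estimation, this ignorance can cost a polynomial factor even for symmetric unimodal laws [9].

Larson and Billups close with two issues about how evaluations should be spent. They ask whether sampling at distinct points, instead of repeating evaluations, can yield a computational advantage (see also [4]). They also set the goal of using earlier evaluations, which their prototype discards. We answer the first question in a minimax sense and prove a polynomial benefit from keeping earlier evaluations.

Our results involve two quantities, defined in Section 2. The first, $I(\delta)$, is the mutual information between a Gaussian signal of standard deviation $\delta$ and its noisy observation. The second, $J=J_T(\delta)$, is $\delta^2$ times the Fisher information that the noise law, smoothed at scale $\delta$, has in its best window of length $\sqrt nD$.

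1. **One algorithm for all laws.** Without knowledge of $P$, and with no moment, symmetry, or shape assumption, $O\big((n+\log(K/J))K/J\big)$ evaluations suffice (Theorem 1).

2. **Optimality for individual laws.** For large $K$ and $n\ge C\log^2(K+1/I(\delta))$, every algorithm needs $\Omega(T/I(\delta))$ evaluations, even if it knows $P$ (Theorem 2). The bounds match when $I(\delta)=O(J)$, which holds for many standard laws (Corollary 1). Our method relies on repeated sampling, so in this regime avoiding repetition can save at most a constant factor.

3. **The window has the right length.** For large $K$ and polylogarithmic or higher dimension, there are laws of range $B\gg\sqrt nD$ for which ignorance of the law costs a factor $\Omega\big(\sqrt{B/(\sqrt nD)}\big)$ (Theorem 3).

4. **Earlier evaluations matter.** For large $K$ and $n$, there are laws of range at most $\sqrt nD$ for which a gradient model of accuracy $\varepsilon$ needs $\Omega(n\sqrt K)$ fresh evaluations. After a single calibration of cost $O(T)$, each such model needs only $O(n+\log K)$ (Theorem 4).

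The method learns from stored evaluations a bounded statistic that responds to small shifts of the noise. It then regresses this statistic on the sample points and on one artificial coordinate whose slope is known. Learning the law on $T$ cells of width $\delta$ costs about as much as the optimization itself, which explains the window.

Several ingredients have antecedents. Nonlinear transformations matched to the noise go back to Polyak and Tsypkin [17]. Adaptive location estimation was developed by Stone [19], among others, and smoothed Fisher information is used for finite samples in [11, 12]. That Gaussian regressors recover a direction through an unknown nonlinearity is due to Brillinger [6].

Our lower bound uses a chain of hidden directions, as in Carmon et al. [7]. Xia and Yuan [21] multiply the length of such a chain by an estimation cost per link, for different oracles and in dimension polynomial in $1/\varepsilon$. Ou et al. [16] prove noiseless lower bounds in fixed dimension. None of these lower bounds treats a prescribed noise law. The device of conditioning on a noisy copy of the unknown in Lemma 6 was suggested by [10], and laws similar to those of Section 5.2 appear in [9].

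Section 2 introduces the information measures and the statistics we use. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 contains the lower bounds. A conclusion and an appendix with two deferred proofs follow.

We write $c$ and $C$ for positive universal constants that may change between occurrences. The symbols $Z,Z',Z_j$ denote independent standard normal variables. For a law $Q$, its translate by a number $a$ is $Q+a$, and its convolution with $N(0,s^2)$ is $Q_s$, with density $q_s$. The length of an interval $E$ is $|E|$, and $\|\cdot\|_E$ is the norm of $L^2(E)$. The vector of ones is $\mathbf 1$. We use standard properties of total variation (TV), relative entropy (KL), and mutual information $\mathrm I(\cdot\,;\cdot)$ from [18].

## 2 Background

### 2.1 Information in one evaluation

**Definition 1.** *For $s>0$ and $H\in[1,\infty]$, let*

$$J_H(s)=\sup_{|E|\le Hs}\ s^2\int_E\frac{(p_s')^2}{p_s},\qquad I(s)=\mathrm I(Z;\xi+sZ)=\mathbb E\,\mathrm{KL}(P+sZ\,\|\,P_s),$$

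*where the supremum is over intervals.*

Both quantities are invariant under translation of $P$. Since $p_s$ is nonconstant and $s\,p_s'(y)/p_s(y)=-\mathbb E[Z\mid \xi+sZ=y]$, we have $0<J_H(s)\le1$.

**Lemma 1.** *The function $I$ is nondecreasing, and $I(ks)\le k^2I(s)$ for every positive integer $k$.*

*Proof.* Let $Y=\xi+\sum_i s_iZ_i$. The chain rule gives $I\big((\sum_i s_i^2)^{1/2}\big)=\sum_i \mathrm I(Z_i;Y\mid Z_1,\dots,Z_{i-1})$. By data processing the $i$th term lies in $[0,I(s_i)]$, and the last term attains its upper bound. Both claims follow. □

**Lemma 2.** *Let $\psi\ge0$ with $\int\psi^2=1$, let $s>0$ and $B\in(0,\infty]$, and put $r(y)=\mathbb E\,\psi(y-sZ)^2$. Then*

$$\sup_{|E|\le B}s^2\int_E\frac{(r')^2}{r}\le 40\sup_{|E|\le B,\ 0\le t\le s}\|\psi(\cdot-t)-\psi\|_E^2 .$$

*Proof.* Call the supremum on the right $w$, and write $\psi_Z=\psi(\cdot-sZ)$. We have $sr'=-\mathbb E[Z(\psi_Z^2-\psi_{Z'}^2)]$. By Cauchy–Schwarz,

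$$s^2(r')^2\le \mathbb E[Z^2(\psi_Z-\psi_{Z'})^2]\;\mathbb E(\psi_Z+\psi_{Z'})^2\le 4r\,\mathbb E[Z^2(\psi_Z-\psi_{Z'})^2].$$

Splitting a shift into steps of length at most $s$ gives $\|\psi_Z-\psi_{Z'}\|_E^2\le(1+|Z-Z'|)^2w$. Finally, $\mathbb E[Z^2(1+|Z-Z'|)^2]\le10$. □

### 2.2 Detectors

**Definition 2.** *A* detector *is a triple $(R,\tau,S)$ with $R\in\mathbb N$, $\tau>0$, and $S:\mathbb R^R\to[0,1]$ Borel. Its* slope *for a law $Q$ is $\mathbb E[Z\,S(Y+\tau Z\mathbf 1)]$, where $Y$ has $R$ independent entries of law $Q$.*

We build detectors from a random filter $\Gamma_{s,E}$. On input $y$, the filter forms $y+sZ'$ and tosses a fair coin. It outputs $y+sZ'$ if this number lies in $E$ and the coin shows heads. Otherwise it outputs a blank.

A detector has *type* $(R,\tau,s,E)$ if $S(y)$ is the expectation of a $[0,1]$-valued function $S_0$ of the independently filtered entries of $y$. For a given law and type, the slope is largest when $S_0$ indicates that the conditional mean of $Z$ is positive. We call this the *best detector* of that type.

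Let $\Pi$ and $\Pi'$ be the laws of $R$ filtered draws from $Q$ and $Q'$, and put $\zeta=\|\sqrt{q_s}-\sqrt{q'_s}\|_E$, where $q'_s$ here denotes the density of $Q'_s$. Then

$$1-e^{-R\zeta^2/4}\le \mathrm{TV}(\Pi,\Pi')\le\sqrt R\,\zeta. \tag{2}$$

To see this, let $\mathsf h^2$ be the squared $L^2$ distance between the root densities of one filtered draw under the two laws. The nonblank outputs contribute $\zeta^2/2$. The two blank probabilities are at least $1/2$ and differ by at most $\zeta$, so they contribute at most $\zeta^2/2$. Thus $\zeta^2/2\le\mathsf h^2\le\zeta^2$. Now apply the standard bounds $1-(1-\mathsf h^2/2)^R\le\mathrm{TV}\le\sqrt R\,\mathsf h$.

Fix the constants $c_1=1-e^{-1/400}$, $c_0=c_1/8$, and $b_0=c_1^2/64$.

**Lemma 3.** *Let $P$ be any law, let $H\in[1,\infty]$, and put $J=J_H(\delta)$. There exist a scale $s=2^{-j/2}\delta\ge J\delta/2$ with integer $j\ge1$, an integer $R\le2/J$, and an interval $E_0$ with $|E_0|\le3Hs$ and $P_s(E_0)\ge J/200$, with the following property. For every interval $E\supset E_0$, some detector of type $(R,c_0s,s,E)$ has slope at least $4b_0$ for $P$.*

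*Proof.* Let $s_1$ maximize $s_1J_H(s_1)$ over $\{2^{-j/2}\delta:j\ge0\}$. Put $J_*=J_H(s_1)$, $s=s_1/\sqrt2$, and $R=\lceil1/J_*\rceil$. Maximality and $J_*\le1$ give

$$J_*\ge J,\qquad s_1\ge J\delta,\qquad J_H(s)\le\sqrt2J_*,\qquad R\le 2/J_*.$$

Apply Lemma 2 with $\psi=\sqrt{p_s}$, $r=p_{s_1}$, and $B=Hs_1$. Its left side equals $J_*/2$. Hence there are $t\in(0,s]$ and an interval $E_1$ with $|E_1|\le\sqrt2Hs$ such that

$$\|\psi(\cdot-t)-\psi\|_{E_1}^2\ge J_*/100. \tag{3}$$

Let $E_0$ be the convex hull of $E_1$ and $E_1-t$. Then $|E_0|\le3Hs$, and the left side of (3) is at most $2P_s(E_0)$.

Let $\Pi_a$ be the law of $R$ draws from $P+a$ filtered by $\Gamma_{s,E_1}$. By (2) and (3), there is a $[0,1]$-valued $S_0$ such that $\mu_0(a)=\int S_0\,d\Pi_a$ satisfies $\mu_0(t)-\mu_0(0)\ge c_1$.

Every translate $E'$ of $E_1$ is covered by two intervals of length $Hs$, so $\|\psi'\|_{E'}^2\le J_H(s)/(2s^2)\le J_*/s^2$. Minkowski's inequality and (2) then show that $\mu_0$ is $(2/s)$-Lipschitz.

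Put $\tau=c_0s$ and $\mu(a)=\mathbb E\mu_0(a+\tau Z)$. Then $|\mu-\mu_0|\le c_1/4$, and so $\mu(t)-\mu(0)\ge c_1/2$. For some $a\in[0,t]$, therefore,

$$\mathbb E[Z\mu_0(a+\tau Z)]=\tau\mu'(a)\ge\frac{\tau c_1}{2s}=4b_0.$$

The left side is the slope of a detector of type $(R,\tau,s,E_1-a)$. Since $E_1-a\subset E$, its filter can be simulated from the output of $\Gamma_{s,E}$. It therefore also has type $(R,\tau,s,E)$. □

We also use one concentration bound. Let $(X_j,V_j)$, $j\le M$, be independent and identically distributed, with $X_j\in[0,1]$ and $V_j$ standard normal in $\mathbb R^k$. With probability at least $1-\alpha$,

$$\Big\|\frac1M\sum_jX_jV_j-\mathbb E[X_1V_1]\Big\|\le C\sqrt{\frac{k+\log(1/\alpha)}{M}}. \tag{4}$$

Indeed, each projection of $X_jV_j$ is bounded in absolute value by that of a standard normal variable. Thus (4) follows from the sub-Gaussian Hoeffding inequality and a $1/2$-net of the sphere [20].

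## 3 Algorithm

The method has two parts. Algorithm 1 learns a detector from evaluations at the starting point. Algorithm 2 uses that detector in every iteration. Both use a sufficiently large universal integer $C_0$.

**Algorithm 1: Calibration.** For $i=1,2,\dots$:

1. Evaluate $\bar f(0)$ a total of $\lceil T\rceil2^i$ times. Let $\hat P$ be the empirical law of these values.
2. List all types $(R,c_0s,s,E)$ with $R\le2^i$, with $s=2^{-j/2}\delta$ for some $1\le j\le2i$, and with $E=[lTs,(l+4)Ts]$ for some $l\in\mathbb Z$ such that $\hat P_s(E)\ge2^{-i}$. The *candidates* are the best detectors of these types for $\hat P$.
3. Take $C_0i$ new batches of $2^i$ evaluations of $\bar f(0)$, and draw one $Z_j$ per batch. Estimate the slope of each candidate by averaging $Z_jS(Y_j+\tau Z_j\mathbf 1)$, where $Y_j$ holds the first $R$ entries of batch $j$.
4. If some estimate is at least $2b_0$, return that candidate.

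**Algorithm 2: Trust region method with detector $(R,\tau,S)$.** Set

$$\eta=b_0/48,\qquad \Theta=\eta\tau\mathbb Z\cap[-3D,3D],\qquad M=\lceil C_0(n+\log(KD/\tau))\rceil.$$

Write $G_k=4L\Delta_k$, where $\Delta_k$ is the trust region radius. Start from $x^0=0$ and $G_0=\sqrt{2LD}$. For $k=0,1,\dots$:

1. If $G_k\le\varepsilon$ or $k\ge65K$, return $x^k$.
2. Put $h=\eta\tau/G_k$. For $j\le M$, draw a standard normal $(v_j,Z_j)\in\mathbb R^{n+1}$, and let $Y_j$ be a vector of $R$ evaluations at $x^k+hv_j$.
3. For each $\theta\in\Theta$, compute
$$(\hat w_\theta,\hat b_\theta)=\frac1M\sum_{j}S\big(Y_j+(\tau Z_j-\theta)\mathbf 1\big)\,(v_j,Z_j).$$
4. Choose $\theta$ to maximize $\hat b_\theta$, and take the linear model with gradient
$$g_k=\frac{G_k\,\hat w_\theta}{\eta\max\{\hat b_\theta,b_0/2\}}.$$
5. If $\|g_k\|\ge3G_k/8$, set $x^{k+1}=x^k-\Delta_kg_k/\|g_k\|$ and $\Delta_{k+1}=2\Delta_k$. Otherwise set $x^{k+1}=x^k$ and $\Delta_{k+1}=\Delta_k/2$.

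An iteration that moves is called *successful*. The offset $\theta$ need not estimate the function value, which can be expensive when the noise is nearly periodic. Any offset at which the detector responds will do, because $\hat b_\theta$ measures the response and Step 4 divides it out.

## 4 Convergence Analysis

The argument has three steps.

- Lemma 4 shows that calibration finds a detector with $R=O(1/J)$.
- Lemma 5 shows that any detector of slope at least $b_0$ yields accurate models.
- Theorem 1 counts iterations and evaluations.

**Lemma 4.** *Let $P$ be any law and $J=J_T(\delta)$. With probability at least $0.8$, Algorithm 1 uses at most $C(T+\log(1/J))/J$ evaluations and returns a detector with $R\le C/J$, with $cJ\delta\le\tau\le\delta$, and with slope at least $b_0$ for $P+f(0)$.*

*Proof.* By translation invariance we may write $P$ for $P+f(0)$.

For each $s$, at most $4\cdot2^i$ windows qualify in round $i$, so there are at most $8i4^i$ candidates. The batches in Step 3 are independent of the candidates. By (4) and a union bound, with probability at least $0.9$ every slope estimate in every round is accurate to $b_0$. On this event, a returned detector has slope at least $b_0$, and the algorithm stops in any round that has a candidate of slope at least $3b_0$.

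Take $s,R,E_0$ from Lemma 3 with $H=T$. Put $\tau=c_0s$, and fix a window $E=[lTs,(l+4)Ts]$ containing $E_0$. Let $i$ be the first round with $2^i\ge C'/J$, where $C'$ is a large universal constant. We may suppose that the samples of all rounds are drawn in advance.

The $N(0,s^2)$ density is bounded by $1/s$. Hence, for every $y$,

$$\mathbb E\big(\sqrt{\hat p_s(y)}-\sqrt{p_s(y)}\big)^2\le\frac{\operatorname{Var}\hat p_s(y)}{p_s(y)}\le\frac1{2^iTs}.$$

Put $X_0=\|\sqrt{\hat p_s}-\sqrt{p_s}\|_E^2$ and $X_1=\mathbb E_Z\|\sqrt{\hat p_s}-\sqrt{p_s}\|_{E-\tau Z}^2$. Each has mean at most $4\cdot2^{-i}$. With probability at least $0.9$, therefore, $X_0+X_1\le80\cdot2^{-i}$.

Suppose this holds. For large $C'$,

$$\hat P_s(E)^{1/2}\ge\sqrt{J/200}-\sqrt{X_0}\ge2^{-i/2},\qquad R\le2^i,\qquad s\ge2^{-i}\delta.$$

The type $(R,\tau,s,E)$ is thus listed. By (2) and Cauchy–Schwarz, the slopes of any detector of this type for $P$ and for $\hat P$ differ by at most $\sqrt{RX_1}\le b_0/2$. The best detector for $\hat P$ consequently has slope at least $3b_0$ for $P$.

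The algorithm therefore stops by round $i$. This gives the bounds on $R$ and $\tau$, and summing the costs of the rounds gives the evaluation bound. □

**Lemma 5.** *Suppose the detector has $\tau\le\delta$ and slope at least $b_0$ for $P+a$, where $a\in[0,D]$. If $G_k\ge\varepsilon$, $f(x^k)\le D$, and $\|\nabla f(x^k)\|\le G_k$, then*

$$\|g_k-\nabla f(x^k)\|\le G_k/8 \tag{5}$$

*with probability at least $1-1/(660K)$, conditionally on the past.*

*Proof.* Drop the index $k$. For a standard normal $v\in\mathbb R^n$, define

$$\bar\theta=\mathbb Ef(x+hv)-a,\qquad W(v)=\frac{f(x+hv)-a-\bar\theta}{\tau},\qquad \bar g=\frac{\eta}{G}\nabla f(x).$$

Since $Lh^2n\le\varepsilon^2/L\le D$, we have $\bar\theta\in[-D,2D]$. Also $\nabla W(v)=(\eta/G)\nabla f(x+hv)$, so

$$\mathbb E\|\nabla W-\bar g\|^2\le\frac{\eta^2L^2h^2n}{G^2}=\eta^4\Big(\frac{L\tau\sqrt n}{G^2}\Big)^2\le\eta^4. \tag{6}$$

Because $\mathbb EW=0$ and $\|\bar g\|\le\eta$, the Gaussian Poincaré inequality gives $\mathbb EW^2\le\mathbb E\|\nabla W\|^2\le4\eta^2$.

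Let $\mu(t)=\mathbb E\,S(Y+\tau(t+Z)\mathbf 1)$, where $Y$ has independent entries of law $P+a$. This is a Gaussian smoothing of a $[0,1]$-valued function, so $|\mu'|\le1$ and $|\mu''|\le1$. Moreover, $\mu'(0)$ is the slope.

Write $o=(\bar\theta-\theta)/\tau$. Gaussian integration by parts gives

$$b_\theta:=\mathbb E\hat b_\theta=\mathbb E\,\mu'(W+o),\qquad w_\theta:=\mathbb E\hat w_\theta=\mathbb E[\mu'(W+o)\nabla W].$$

By (6), $\|w_\theta-b_\theta\bar g\|\le\eta^2$ for every $\theta$. Some $\theta\in\Theta$ has $|o|\le\eta$, and for that $\theta$ we have $b_\theta\ge b_0-3\eta$.

Since $|\Theta|\le7D/(\eta\tau)$, (4) shows that, with the stated probability, all $\hat w_\theta$ and $\hat b_\theta$ lie within $\eta^2$ of their means. The selected $\theta$ then satisfies

$$\hat b_\theta\ge b_0-4\eta\ge b_0/2,\qquad \|\hat w_\theta-\hat b_\theta\bar g\|\le3\eta^2.$$

Hence $\|g-\nabla f(x)\|\le6\eta G/b_0=G/8$. □

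**Theorem 1.** *Let $P$ be any probability law on $\mathbb R$, and let $J=J_T(\delta)$. Algorithms 1 and 2, given only $n,L,D,\varepsilon$, solve the problem with*

$$C\,\frac{(n+\log(K/J))\,K}{J} \tag{7}$$

*evaluations, made at no more than $C(n+\log(K/J))K$ distinct points. If $P$ is known, the same bounds can be achieved with $J=J_\infty(\delta)$.*

*Proof.* Suppose the conclusion of Lemma 4 holds. We show by induction that, as long as (5) holds, $f(x^k)\le D$ and $\|\nabla f(x^k)\|\le G_k$. At $k=0$, nonnegativity and smoothness give $\|\nabla f(0)\|^2\le2LD$.

After an unsuccessful iteration,

$$\|\nabla f(x^{k+1})\|\le3G_k/8+G_k/8=G_{k+1}.$$

In a successful iteration, $\nabla f(x^k)^Tg_k/\|g_k\|\ge G_k/4$. Therefore

$$f(x^k)-f(x^{k+1})\ge\frac{G_k\Delta_k}4-\frac{L\Delta_k^2}2=\frac{G_k^2}{32L}\ge\frac{\varepsilon^2}{32L},$$

and $\|\nabla f(x^{k+1})\|\le5G_k/4\le G_{k+1}$. This completes the induction.

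There are at most $66K$ iterations, so by Lemma 5 all satisfy (5) with probability at least $0.9$. At most $32K$ are then successful, whence $G_k\le2^{64K-k}\sqrt{2K}\,\varepsilon$. This is at most $\varepsilon$ when $k\ge65K$. The returned point thus has $\|\nabla f(x^k)\|\le G_k\le\varepsilon$. The total failure probability is at most $0.3$.

Algorithm 2 evaluates at most $66KM$ points, each $R$ times. Since $D/\tau\le C\sqrt nK/J$, we have $M\le C(n+\log(K/J))$. Adding the cost of calibration gives (7).

If $P$ is known, replace Algorithm 1 by the detector of Lemma 3 with $H=\infty$, and apply Lemma 5 with $a=0$. □

## 5 Lower Bounds

Algorithms in this section may be randomized, query anywhere, and retain all their evaluations.

### 5.1 A bound for every law

To treat known and unknown laws together, we allow dependent noise. The noise sequence is always independent of $f$ and of the algorithm's internal randomness.

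**Definition 3.** *A noise sequence* leaks at most $\iota$ at scale $r$ up to time $N$ *if there is a measurable family of laws $Q^a$, $0\le a\le r$, such that*

$$\mathbb E_Z\,\mathrm{KL}(P'+aZ\,\|\,Q^a)\le\iota\qquad(0\le a\le r)$$

*whenever $P'$ is the conditional law of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$ for some $t\le N$.*

We use the following cap bound [2]. If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\|z\|\le1$, then $\mathbb P[u^Tz\ge1/2]\le e^{-m/8}$.

**Lemma 6.** *Let $m\ge64$, and let $u$ be uniform on the unit sphere of $\mathbb R^m$. A procedure adaptively chooses $v_t$ with $\|v_t\|\le\beta$ and observes $y_t=u^Tv_t+\xi_t$ for $t\le M$. It then lists at most $e^{m/16}$ vectors of norm at most one. Suppose the noise leaks at most $\iota$ at scale $8\beta/\sqrt m$ up to time $M$, and $M\iota\le m/128$. Then the probability that some listed $z$ has $u^Tz\ge1/2$ is at most $1/2$.*

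*Proof.* Fix the internal randomness, and write $Y=(y_1,\dots,y_M)$. Let $U=u+\nu V$, where $\nu=8/\sqrt m$ and $V$ is an independent standard normal vector that the procedure never sees. Then

$$\mathrm I(u;Y)\le \mathrm I(u;U)+\mathrm I(u;Y\mid U),\qquad \mathrm I(u;U)\le\frac1{2\nu^2}=\frac m{128}.$$

To bound the conditional term, compare the law of $Y$ given $(u,U)$ with the reference law under which $y_t-U^Tv_t$ has conditional law $Q^{\nu\|v_t\|}$. The reference depends on $U$ but not on $u$. Hence the expected divergence bounds $\mathrm I(u;Y\mid U)$.

Under the true law, $y_t-U^Tv_t$ has conditional law $P'-\nu V^Tv_t$. Both $P'$ and $v_t$ are determined by $u$ and the earlier observations, which are independent of $V$. Given these, $-\nu V^Tv_t$ is centered normal with standard deviation $\nu\|v_t\|$. Each term of the chain rule therefore has expectation at most $\iota$, and $\mathrm I(u;Y)\le m/64$.

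If $Y$ were independent of $u$, the cap bound would limit the success probability to $e^{-m/16}$. Data processing applied to the success event now bounds its true probability by $(m/64+\log2)/(m/16)\le1/2$. □

We next embed about $K$ such tasks in one function. Let $d\ge2$ and $n\ge8d$. Split $x=(w_0,\dots,w_{d-1})$ so that $w_0$ has dimension $m=\lceil n/2\rceil$ and every other block has dimension at least $n/(4d)$.

For $1\le j<2^d$, let $\ell(j)$ be the exponent of $2$ in $j$, and let $u_j$ be a unit vector in block $\ell(j)$. Put

$$\rho(w)=\sqrt{1+\|w\|^2},\qquad t_j(x)=u_j^T\nabla\rho(w_{\ell(j)}).$$

The following proposition is proved in the appendix.

**Proposition 1.** *There is a universal constant $C_F$ such that every choice of the $u_j$ determines smooth functions $F,F_0,\dots,F_{2^d-1}$ with these properties.*

1. *$F\ge0$, $F(0)\le C_F2^d$, and $\|\nabla^2F\|\le C_F$.*
2. *If $\|\nabla F(x)\|<1/3$, then $t_{2^d-1}(x)>1/2$.*
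3. *If $t_j(x)\le1/2$ for all $j>k$, then $F(x)=F_k(x)$.*
4. *For $k<2^d-1$, we have $F_k=\Phi_k-\pi_kt_{k+1}$, where the functions $\Phi_k$ and $\pi_k$ are determined by $u_1,\dots,u_k$, and $0\le\pi_k\le1024$.*

**Theorem 2.** *There are universal constants $c,C,C_1$ such that the following holds. Let $\iota>0$, $K\ge C$, and $n\ge C\log^2(K+1/\iota)$. No algorithm solves the problem with $cT/\iota$ evaluations in either of these cases:*

*(a) the noise leaks at most $\iota$ at scale $C_1\delta$ up to time $T/\iota$;*

*(b) the noise is independent with a law $P$ that satisfies $I(\delta)\le\iota$, even if the algorithm knows $P$.*

*Proof.* In case (b), take $Q^a=P_a$. By Lemma 1, the noise leaks at most $\lceil C_1\rceil^2\iota$ at scale $C_1\delta$. It therefore suffices to prove (a).

Let $d$ be the largest integer with $16C_F^22^d\le K$. Draw the $u_j$ independently and uniformly, and set

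$$f(x)=\frac{16C_F\varepsilon^2}{L}\,F\Big(\frac{Lx}{4C_F\varepsilon}\Big). \tag{8}$$

Then $f\in\mathcal F$, and an $\varepsilon$-stationary point of $f$ corresponds to a point with $\|\nabla F\|\le1/4$. From now on, points are written in the coordinates of $F$.

Put $\beta=2^{14}C_F\varepsilon^2/L$, and choose $C_1$ so that $8\beta/\sqrt m\le C_1\delta$. Let $M=\lfloor m/(128\iota)\rfloor$ and $N=\lfloor cT/\iota\rfloor$. For small $c$ and large $C$,

$$N\le2^{d-4}(M+1),\quad N+M\le T/\iota,\quad M+1\le e^{m/16},\quad (N+1)2^de^{-n/(32d)}\le\tfrac1{20}. \tag{9}$$

Fix the internal randomness of an algorithm that makes $N$ queries. Treat its output as an additional, unanswered point.

*A simulation.* Maintain a counter $k$, initially zero. When a point $x$ is proposed, increase $k$ as long as $k<2^d-1$ and $t_{k+1}(x)>1/2$. Then answer using $F_k$ in place of $F$.

Call the run *bad* if, after some such update, $t_j(x)>1/2$ for some $j\ge k+2$. As long as the counter is at most $j-2$, the simulation has not used $u_j$. The cap bound and (9) therefore show that a bad run has probability at most $1/20$.

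If the run is not bad, property 3 shows that it agrees with the real run. By property 2, it can then succeed only if the counter reaches $2^d-1$.

*The cost of a stage.* Call an even $k\le2^d-2$ *fast* if the counter passes $k$ after at most $M$ queries have been answered at that value. Condition on the history when the counter reaches $k$, including $u_1,\dots,u_k$ and the noise used so far. The vector $u_{k+1}$ is still uniform, and it lies in block $0$.

By property 4, an answer computed from $F_k$ equals a known number plus $u_{k+1}^Tv+\xi$, with $v$ known and $\|v\|\le\beta$. Continue the algorithm for $M$ answers computed from $F_k$, padding if it stops. List the vectors $\nabla\rho(w_0)$ of the at most $M+1$ points proposed. If $k$ is fast, one of these has inner product greater than $1/2$ with $u_{k+1}$. By Lemma 6, $k$ is fast with probability at most $1/2$.

*Counting stages.* There are $2^{d-1}$ even stages. If the counter reaches the end, the first inequality in (9) forces at least $7/8$ of them to be fast. By Markov's inequality this has probability at most $4/7$. The success probability, averaged over $f$, is thus at most $4/7+1/20<2/3$. □

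For $\gamma\in(0,2]$, say that $P$ has *order $\gamma$* if it has finite variance and a density $p$ such that

$$\int\big(\sqrt{p(y+t)}-\sqrt{p(y)}\big)^2dy=O(|t|^\gamma),$$

and, when $\gamma<2$, there is a point $y_0$ at which the limits $a_\pm=\lim_{z\downarrow0}z^{1-\gamma}p(y_0\pm z)$ are finite and different.

Direct integration shows that Gaussian and Laplace laws have order $2$, that uniform and exponential laws have order $1$, and that a gamma law of shape $\gamma<2$ has order $\gamma$. In particular, $\chi_1^2$ has order $1/2$.

**Corollary 1.** *(a) Let $J=J_T(\delta)$, and suppose $I(\delta)\le AJ$ for some $A\ge1$. If $K\ge C$ and $n\ge C\log^2(K+1/J)$, then (7) is within a factor $CA$ of the cost of the best algorithm that knows $P$.*

*(b) Fix $L$, $D$, and a law $P$ of order $\gamma$. There is a constant $C'$ such that, for all sufficiently small $\varepsilon$ and all $n\ge C'\log^2(1/\varepsilon)$, the optimal number of evaluations is*

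$$\Theta\big(n^{1+\gamma/2}\,\varepsilon^{-2-2\gamma}\big).$$

*Algorithms 1 and 2 attain this order without knowing $P$ or $\gamma$. The constants may depend on $P$, $L$, and $D$.*

*Proof.* For (a), the bound (7) is at most $CT/J$, and Theorem 2 applies with $\iota=AJ$. For (b), Proposition 2 in the appendix gives $J_T(\delta)=\Omega(\delta^\gamma)$ and $I(\delta)=O(\delta^\gamma)$. Both theorems then give the order $T\delta^{-\gamma}$. □

The experiments in [15] use uniform noise. In the regime of Corollary 1, the optimal exponent for that noise is four rather than six.

### 5.2 Unknown laws and discarded evaluations

For a positive integer $H$, put $B=20H\delta$ and divide $[0,B]$ into $H$ consecutive pairs of cells, each cell of width $10\delta$. Choose one cell from each pair. Let $\mathcal C_H$ be the family of uniform laws on the $2^H$ sets obtained in this way.

**Lemma 7.** *Every law in $\mathcal C_H$ has $J_{20H}(\delta)\ge1/100$. If the law is drawn uniformly from $\mathcal C_H$, then for every $N\ge1$ the resulting noise sequence leaks at most $C_2N/H$ at scale $C_1\delta$ up to time $N$. Here $C_2\ge1$ is universal.*

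*Proof.* Write $w=10\delta$. The density $p_\delta$ is at least $0.9/(Hw)$ at the center of a chosen cell and at most $0.1/(Hw)$ at the center of its partner. By Cauchy–Schwarz, each pair contributes at least

$$4\big(\sqrt{0.9}-\sqrt{0.1}\big)^2/(Hw^2)\ge1/(Hw^2)$$

to $\int(p_\delta')^2/p_\delta$. Summing over pairs proves the first claim.

Given the past, $\xi_t$ has density $1/B$ on every pair not yet visited. On the at most $t-1$ visited pairs, its density is $0$ or $2/B$. Call this law $P'$. Let $Q$ have density $e^{-\operatorname{dist}(y,[0,B])/\delta}/(B+2\delta)$. For any real $z$,

$$\mathrm{KL}(P'+z\,\|\,Q)\le\frac{t-1}H\log2+\log\Big(1+\frac{2\delta}B\Big)+\frac{z^2}{B\delta}.$$

Take $z=aZ$ with $a\le C_1\delta$, average, and use $Q^a=Q$. □

**Theorem 3.** *Let $K\ge C$, $H\ge T$, and $n\ge C\log^2H$. For each known law in $\mathcal C_H$, the problem can be solved with $CT$ evaluations. A single algorithm that solves it for all laws in $\mathcal C_H$ needs at least $c\sqrt{TH}$ evaluations.*

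*Proof.* The upper bound follows from Lemma 7 and the last assertion of Theorem 1. For the lower bound, draw the law uniformly and set $\iota=\sqrt{C_2T/H}$. Up to time $T/\iota$, the noise leaks at most $C_2T/(\iota H)=\iota$. Apply Theorem 2(a). □

The ratio of the two costs is at least of order $\sqrt{H/T}$, or equivalently $\sqrt{B/(\sqrt nD)}$. Since $J_{20H}(\delta)\ge1/100$, no algorithm that is ignorant of the law satisfies Theorem 1 with a window of larger order than $\sqrt nD$.

Our last result concerns a single model, such as those required at every iteration in [8, 15].

**Theorem 4.** *Let $K\ge C$, $n\ge64$, and $H=\lfloor T/20\rfloor$, and let the noise law be an unknown member of $\mathcal C_H$. Consider estimating $\nabla f(x)$ to within $\varepsilon$, for $f\in\mathcal F$, at a given point with $f(x)\le D$ and $\|\nabla f(x)\|\le8\varepsilon$.*

*(a) A procedure that has no earlier evaluations, and that succeeds with probability greater than $1/2$ in every such case, needs a budget of at least $cn\sqrt K$ evaluations.*

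*(b) With probability at least $0.8$, Algorithm 1 uses at most $CT$ evaluations and returns a detector with which each such task takes at most $C(n+\log K)$ evaluations and succeeds with probability at least $1-1/(660K)$.*

*Proof.* For (a), use (8) with $F=1+u^T\nabla\rho$, where $u$ is uniform on the unit sphere of $\mathbb R^n$. We may assume that $C_F$ was chosen to bound the Hessian of this function as well. Then $f\in\mathcal F$ and $\nabla f(0)=4\varepsilon u$. An estimate $g$ of accuracy $\varepsilon$ has $u^Tg/\|g\|\ge3/5$.

Draw the law uniformly from $\mathcal C_H$. By Lemmas 6 and 7, a budget $M$ gives success probability at most $1/2$ whenever $C_2M^2/H\le n/128$. Hence $M\ge c\sqrt{nH}$, which is of order $n\sqrt K$.

For (b), Lemma 7 gives $J_T(\delta)\ge1/100$. Apply Lemma 4, and then Lemma 5 with $G_k=8\varepsilon$. □

## 6 Conclusion

We have given one trust region method whose cost adapts to the shape of an unknown noise law. Under the information and dimension conditions of Corollary 1, neither knowledge of the law nor avoidance of repeated sampling improves its worst-case cost by more than a constant factor. Information carried between iterations, in contrast, can reduce the cost of a model by a power of $1/\varepsilon$.

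The results count evaluations only. They require $L$ and $D$ to be known and the noise law to be the same at all points. The constants are large, and we make no claim about practical performance. Earlier evaluations enter through the detector, so we do not settle the convergence of regression on every evaluated point, which is the form of reuse envisaged in [15]. For laws with $I(\delta)\gg J_T(\delta)$, the exact cost of not knowing the law remains open.

## Appendix

*Proof of Proposition 1.* Arrange $1,\dots,2^d-1$ as a binary search tree. The root is $2^{d-1}$, the leaves are the odd numbers, and a node $j$ of level $\ell=\ell(j)\ge1$ has children $j^\pm=j\pm2^{\ell-1}$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $r_\ell=2^{3\ell/4}$ and

$$\Lambda_\ell(a)=4\int_0^a\chi(t)\chi(3-t/r_\ell)\,dt.$$

This function is nondecreasing, vanishes for $a\le0$, has derivative $4$ on $[1,2r_\ell]$, and is at most $12r_\ell$. Its first two derivatives are bounded uniformly in $\ell$.

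For a node $j$ of level $\ell$, define

$$a_j=u_j^Tw_\ell-\tfrac12\rho(w_\ell),\qquad \sigma_j=\chi(a_j/r_\ell-1),\qquad e_j=1024(1+t_j),$$

and set $e_{2^d}=0$. Note that $a_j=\rho(w_\ell)(t_j-\frac12)$.

Let $A_0=4108$ and $A_\ell=2A_{\ell-1}+12r_\ell$, so that $A_\ell\le C2^\ell$. Define recursively

$$W_j=\begin{cases}\Lambda_0(a_j)+e_j+\sigma_je_{j+1},&\ell=0,\\[2pt] \Lambda_\ell(a_j)+(1-\sigma_j)W_{j^-}+\sigma_j(A_{\ell-1}+W_{j^+}),&\ell\ge1.\end{cases}$$

By induction, $0\le W_j\le A_\ell$. Set

$$F=\sum_{\ell=0}^{d-1}(\rho(w_\ell)-1)+A_{d-1}-W_{2^{d-1}}.$$

*Property 1.* The bounds on the values are immediate. The derivatives of $\rho$ of orders one to three are bounded independently of the dimension, and

$$\nabla^2\rho=(\mathrm{Id}-\nabla\rho\nabla\rho^T)/\rho.$$

Wherever $\sigma_j$ is not locally constant, $\rho(w_\ell)\ge2a_j\ge2r_\ell$. Hence $\|\nabla\sigma_j\|\le C/r_\ell$ and $\|\nabla^2\sigma_j\|\le C/r_\ell^2$.

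At a leaf, the gradient and Hessian of $W_j$ are bounded by a constant. At level $\ell\ge1$, the gradient is a convex combination of the children's gradients plus terms of norm at most $C+CA_{\ell-1}/r_\ell\le C2^{\ell/4}$. Summing over levels gives $\|\nabla W_j\|\le C2^{\ell/4}$.

The Hessian is a convex combination of the children's Hessians plus three terms:

- $\nabla^2\Lambda_\ell(a_j)$, which acts only on block $\ell$ and has norm at most $C$;
- $(A_{\ell-1}+W_{j^+}-W_{j^-})\nabla^2\sigma_j$, of norm at most $C2^{-\ell/2}$;
- $\nabla\sigma_j(\nabla W_{j^+}-\nabla W_{j^-})^T$ plus its transpose, of norm at most $C2^{-\ell/2}$.

For any $z=(z_0,\dots,z_{d-1})$, it follows that

$$|z^T\nabla^2Fz|\le C\sum_\ell\big(\|z_\ell\|^2+2^{-\ell/2}\|z\|^2\big)\le C\|z\|^2.$$

*Property 2.* Suppose $\|\nabla F(x)\|<1/3$. Call a node *off* if $a_j<1$ and *on* if $a_j>2r_{\ell(j)}$. In these cases $\sigma_j$ is locally $0$ or $1$, respectively. Descend from the root, going left at off nodes and right at on nodes. We first check that every node reached is off or on.

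Let $j$, of level $\ell$, be reached. Near $x$, the function $W_{2^{d-1}}$ equals $W_j$ plus terms that involve only higher blocks. The function $W_j$ depends on block $\ell$ only through $a_j$ and $e_j$, and it is nondecreasing in each. Here we use $A_{\ell-1}+W_{j^+}\ge W_{j^-}$. Therefore

$$\nabla_{w_\ell}F=\nabla\rho-\alpha\nabla a_j-\lambda\nabla e_j,\qquad \alpha\ge\Lambda_\ell'(a_j),\quad\lambda\ge0,$$

where $\lambda$ is the coefficient of $e_j$ in $W_j$.

Write $u=u_j$, $t=t_j$, $z=\nabla\rho(w_\ell)$, and $\kappa=1024\lambda/\rho(w_\ell)$. Then

$$\nabla_{w_\ell}F=(1+\alpha/2+\kappa t)z-(\alpha+\kappa)u,\qquad u^T\nabla_{w_\ell}F\le t-\alpha/2-\kappa(1-t^2). \tag{10}$$

If $a_j\in[1,2r_\ell]$, then $\alpha\ge4$ and the last expression is at most $-1$. Hence $j$ is off or on.

Next we show that a reached node with $\lambda=1$ is on. Suppose it is off. Since $\|z\|^2=1-\rho^{-2}$, we have $\kappa(1-t^2)\ge1024\rho^{-3}$, and (10) forces $\rho>8$. Consequently $t=1/2+a_j/\rho<5/8$.

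If $t<0$, then (10) forces $t>-1/3$ and $\kappa<3/8$. In all cases, therefore, $1+\alpha/2+\kappa t\ge7/8$ and $t^2\le25/64$. The component of $z$ orthogonal to $u$ has squared norm at least $1-\frac1{64}-\frac{25}{64}>\frac9{16}$. By (10), $\|\nabla F\|\ge\frac78\cdot\frac34$, a contradiction.

The descent ends at a leaf $i$. There $\lambda=1$, so $i$ is on and $\sigma_i=1$. If $i<2^d-1$, then $i+1$ is the last node at which the descent went left, so it is off. But $e_{i+1}$ enters $W_{i+1}$ through leaf $i$ with coefficient one, so $i+1$ is on. This contradiction gives $i=2^d-1$. Since this leaf is on, $t_{2^d-1}>1/2$.

*Properties 3 and 4.* Obtain $F_k$ from $F$ by replacing $\Lambda_{\ell(j)}(a_j)$ and $\sigma_j$ with zero for every $j>k$. These terms already vanish when $t_j\le1/2$, which proves property 3.

For $j\ge2$, the term $e_j$ carries the factor $\sigma_{j-1}$. For even $j$ this is explicit. For odd $j$ it holds because $j$ lies in the right subtree of $j-1$. Thus $e_j$ disappears from $F_k$ for $j\ge k+2$. The term $e_{k+1}$ occurs once, multiplied by factors of the form $\sigma_i$ or $1-\sigma_i$. After the replacement, these are determined by $u_1,\dots,u_k$. This proves property 4. □

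**Proposition 2.** *Fix $D$ and a law $P$ of order $\gamma$. As $\delta\to0$, we have $I(\delta)=O(\delta^\gamma)$ and $J_T(\delta)=\Omega(\delta^\gamma)$, uniformly over $T$ with $T\delta\ge D$.*

*Proof.* Lemma 2 with $\psi=\sqrt p$ gives $J_\infty(s)=O(s^\gamma)$. For a density with finite variance, the integrated de Bruijn identity [3] states that $I(\delta)=\int_0^\delta J_\infty(s)\,ds/s$. This proves the first claim.

Suppose $\gamma=2$. Partition the line into intervals of length $D/2$. Two adjacent intervals must have different probabilities under $P$. Their probabilities under $P_\delta$ therefore differ by at least some $b>0$ for all small $\delta$. If $E$ is their union, then

$$b\le\frac D2\int_E|p_\delta'|\le\frac D2\Big(\int_E\frac{(p_\delta')^2}{p_\delta}\Big)^{1/2}.$$

Hence $J_T(\delta)\ge4b^2\delta^2/D^2$.

Suppose $\gamma<2$, and put $\Psi_\delta(z)=\delta^{1-\gamma}p_\delta(y_0+\delta z)$. Let $\Psi$ be the convolution of the standard normal density with the function that equals $a_\pm|w|^{\gamma-1}$ for $\pm w>0$. Then $\Psi_\delta\to\Psi$ and $\Psi_\delta'\to\Psi'$ pointwise. Indeed, dominated convergence applies to the mass in a fixed small neighborhood of $y_0$, and the remaining mass contributes an exponentially small amount.

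The function $\Psi$ is positive and analytic. It is nonconstant because $z^{1-\gamma}\Psi(\pm z)\to a_\pm$ as $z\to\infty$. Using the window $[y_0,y_0+\delta]$ and Fatou's lemma,

$$\liminf_{\delta\to0}\delta^{-\gamma}J_T(\delta)\ge\int_0^1\frac{(\Psi')^2}{\Psi}>0.\qquad\square$$

## References

[1] Akhavan, A., Chzhen, E., Pontil, M., Tsybakov, A.B.: Gradient-Free Optimization of Highly Smooth Functions: Improved Analysis and a New Algorithm. arXiv:2306.02159 (2023)

[2] Ball, K.: An Elementary Introduction to Modern Convex Geometry. In: Flavors of Geometry. Cambridge University Press (1997)

[3] Barron, A.R.: Entropy and the Central Limit Theorem. Annals of Probability **14**, 336–342 (1986)

[4] Binois, M., Huang, J., Gramacy, R.B., Ludkovski, M.: Replication or Exploration? Sequential Design for Stochastic Simulation Experiments. Technometrics **61**, 7–23 (2019)

[5] Blanchet, J., Cartis, C., Menickelly, M., Scheinberg, K.: Convergence Rate Analysis of a Stochastic Trust-Region Method via Supermartingales. INFORMS Journal on Optimization **1**, 92–119 (2019)

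[6] Brillinger, D.R.: A Generalized Linear Model with "Gaussian" Regressor Variables. In: A Festschrift for Erich L. Lehmann. Wadsworth (1983)

[7] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower Bounds for Finding Stationary Points I. Mathematical Programming **184**, 71–120 (2020)

[8] Chen, R., Menickelly, M., Scheinberg, K.: Stochastic Optimization Using a Trust-Region Method and Random Models. Mathematical Programming **169**, 447–487 (2018)

[9] Compton, S., Valiant, G.: Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation. arXiv:2502.05730 (2025)

[10] Eldan, R.: Taming Correlations through Entropy-Efficient Measure Decompositions with Applications to Mean-Field Approximation. Probability Theory and Related Fields **176**, 737–755 (2020)

[11] Gupta, S., Lee, J.C.H., Price, E.: Finite-Sample Symmetric Mean Estimation with Fisher Information Rate. In: Conference on Learning Theory (2023)

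[12] Gupta, S., Lee, J.C.H., Price, E., Valiant, P.: Finite-Sample Maximum Likelihood Estimation of Location. In: Advances in Neural Information Processing Systems (2022)

[13] Ha, Y., Shashaani, S., Pasupathy, R.: Complexity of Zeroth- and First-Order Stochastic Trust-Region Algorithms. arXiv:2405.20116 (2024)

[14] Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. Springer (1981)

[15] Larson, J., Billups, S.C.: Stochastic Derivative-Free Optimization Using a Trust Region Framework. Computational Optimization and Applications **64**, 619–645 (2016)

[16] Ou, W., Paudice, A., Wang, X.: Finding Stationary Points in Fixed Dimension: The Optimality of Gradient Descent and the Power of Randomization. arXiv:2612.42959

[17] Polyak, B.T., Tsypkin, Ya.Z.: Optimal Pseudogradient Adaptation Algorithms. Automation and Remote Control **41** (1980)

[18] Polyanskiy, Y., Wu, Y.: Information Theory: From Coding to Learning. Cambridge University Press (2025)

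[19] Stone, C.J.: Adaptive Maximum Likelihood Estimators of a Location Parameter. Annals of Statistics **3**, 267–284 (1975)

[20] Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

[21] Xia, Y., Yuan, X.-T.: On Global Joint Lower Bounds in Zeroth-Order Nonconvex Optimization. arXiv:2610.19652 (2026)
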